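\documentclass[11pt,letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{lmodern}
\usepackage[T1]{fontenc}
\usepackage[numbers,sort&compress]{natbib}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumitem,microtype}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb{R}}
\DeclareMathOperator{\E}{\mathbb{E}}
\DeclareMathOperator{\tr}{tr}
\newcommand{\deff}{d_{\mathrm{eff}}}
\newcommand{\gen}{\mathrm{gen}}
\newcommand{\gpred}{\gamma_{\mathrm{pred}}}
\newcommand{\wh}{\widehat}

\title{Stability in Nonlinear Least Squares via Replacement Segments}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
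We give an elementary proof of the prediction stability theorem of Kharel, Kuzborskij, Rebeschini and Abbasi-Yadkori for local minimizers of ridge regularized nonlinear least squares. Their argument bounds the full variance of each prediction by the multivariate Brascamp--Lieb inequality. We instead integrate a single partial derivative along the segment joining a response to its replacement. What remains is Cauchy--Schwarz and one explicit integral over a rectangle, and no functional inequality is quoted. The hypotheses are unchanged, the constant improves from $4$ to the optimal value $2$, and the effective dimension can be replaced by the sum of squared leverages, which is never larger. The same integral bounds the expected generalization gap directly.
\end{abstract}

\section{Introduction}

A learning rule generalizes when its prediction at a training point depends only weakly on the response observed there. Kharel, Kuzborskij, Rebeschini and Abbasi-Yadkori \cite{KKRA} recently quantified this dependence for nonlinear least squares, through an effective dimension evaluated at the trained model. Their theorem concerns the resampling of one response, but their proof controls the fluctuations caused by all $n$ responses together. Is an $n$-dimensional inequality needed for this? We show that calculus in one variable suffices, and that it gives a sharper result.

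\paragraph{Setup.}
The inputs $x_1,\dots,x_n\in\R^d$ are deterministic, and $Y_i=f^\star(x_i)+\xi_i$ with independent noise variables $\xi_i$. For a model $f(\cdot;\theta)$ with $\theta\in\R^p$, and for $\lambda\ge0$, a learning rule returns a local minimizer $\wh\theta$ of
\begin{equation}\label{eq:objective}
L_\lambda(\theta)=\wh L(\theta)+\frac\lambda2\|\theta\|_2^2,
\qquad
\wh L(\theta)=\frac1{2n}\sum_{i=1}^n\bigl(f(x_i;\theta)-Y_i\bigr)^2 .
\end{equation}
Let $Y'$ be an independent copy of $Y$. Substituting $Y_i'$ for the $i$th entry of $Y$ gives a vector $Y^{(i)}$, on which the rule returns $\wh\theta^{(i)}$. We want to bound the mean square of
\[
\delta_i:=f(x_i;\wh\theta^{(i)})-f(x_i;\wh\theta).
\]

Such questions belong to the theory of algorithmic stability \cite{BE}. For nonconvex objectives they are usually answered by following an optimizer \cite{HRS} or by assuming a global landscape condition \cite{CP}. The main theorem of \cite{KKRA}, Theorem~3 there, uses only the fitted point and the regularity of the learning rule. Building on \cite{KA}, it states that
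\begin{equation}\label{eq:source}
\frac1n\sum_{i=1}^n\E[\delta_i^2]\le\frac{4\E[\deff(\wh\theta;\lambda)]}{\alpha n}
\end{equation}
for $\alpha$-strongly log concave noise, with $\deff$ as defined in Section~\ref{sec:leverage}.

The only earlier proof of \eqref{eq:source} that we know is the original one. It bounds $\E[\delta_i^2]$ by $4\operatorname{Var}f(x_i;\wh\theta)$ and then quotes the Brascamp--Lieb inequality in $\R^n$ \cite{BL}, which carries the analytic work. The shortest way we know to make that argument self-contained is to tensorize the variance \cite{ES}, as noted in \cite[Appendix~A.8]{KKRA}, and then to prove a variance inequality on the line, for instance as in \cite{MO}. This passes from one coordinate to all $n$ and back again, and it estimates all $n^2$ derivatives of the predictions in the responses. But $\delta_i$ is the integral of just one of them, the derivative of the $i$th prediction in the $i$th response. We estimate that integral directly (Table~\ref{tab:proofs}).

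The tools we use are classical. The derivative in question is the Jacobian leverage of St.~Laurent and Cook \cite{SC}. Bounding the effect of resampling one variable by the corresponding partial derivative is standard in global sensitivity analysis \cite{SK,LIPG,RBI}. The use of Cauchy--Schwarz along a segment, followed by Fubini, goes back to Chen, Cacoullos and Klaassen \cite{Chen,Cac,Kla}. Our Lemma~\ref{lem:segment} is the known bound $1/\alpha$ on the Stein kernel \cite[Section~2]{Sau}, written in the two-copy form of Ernst, Reinert and Swan \cite[Lemma~2.18]{ERS}, and the integral that proves it is a truncated form of a kernel identity of Menz and Otto \cite{MO}. Our contribution is to show that \eqref{eq:source} reduces to this one calculation, and to record the improvements that follow.

\subsection{Summary of contributions}

\begin{enumerate}[leftmargin=*]
\item \textbf{A proof by one-variable calculus.}
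We prove \eqref{eq:source} under its original hypotheses (Theorem~\ref{thm:main}). These allow $\lambda=0$, predictions that are only weakly differentiable, and noise laws that differ across samples or have bounded support. The whole argument is in Sections~\ref{sec:leverage} and~\ref{sec:stability}, and it uses no result of \cite{KKRA}.

\item \textbf{The optimal constant and a smaller complexity.}
The proof gives the constant $2$, which is attained. It also replaces $\deff$ by the sum of squared leverages, which can be $n$ times smaller (Remark~\ref{rem:sharp}).

\item \textbf{Generalization from the same lemma.}
We recover the generalization bound of \cite{KKRA} with better constants (Corollary~\ref{cor:gen}). We also obtain a version of their covering bound with no square root term (Proposition~\ref{prop:cover}).
\end{enumerate}

\begin{table}[t]
\centering
\small
\caption{Steps in a self-contained proof of prediction stability. In \cite{KKRA} the second and third rows are supplied together by the multivariate Brascamp--Lieb inequality.}
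\label{tab:proofs}
\begin{tabular}{@{}lll@{}}
\toprule
Step & Kharel et al.\ \cite{KKRA} & This paper\\
\midrule
Comparison with the full variance & centering & not needed\\
Passage from $n$ dimensions to one & quoted & not needed\\
Estimate on the line & quoted & proved (Lemma~\ref{lem:segment}, Cauchy--Schwarz)\\
Response derivatives estimated & $n^2$ & $n$\\
\midrule
Resulting constant & $4$ & $2$ (optimal)\\
\bottomrule
\end{tabular}
\end{table}

\section{Leverage and the Stability Bound}

We first recall the hypotheses and write $\delta_i$ as an integral. We then prove the theorem and deduce the generalization bounds.

\subsection{Leverage at the trained local minimizer}
\label{sec:leverage}

Let $J\in\R^{n\times p}$ have rows $g_i^\top$, where $g_i=\nabla_\theta f(x_i;\wh\theta)$, and put
\[
\wh G=\frac1nJ^\top J,\qquad
\wh H_\lambda=\nabla_\theta^2L_\lambda(\wh\theta),\qquad
\deff(\wh\theta;\lambda)=\tr\bigl((\wh H_\lambda^{-1}\wh G)^2\bigr),\qquad
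S=\frac1nJ\wh H_\lambda^{-1}J^\top .
\]
All of these are functions of the response vector. We call $S_{ii}$ the \emph{leverage} of sample $i$. Symmetry of $S$ and cyclicity of the trace give
\begin{equation}\label{eq:trace}
\sum_iS_{ii}^2\le\sum_{j,k}S_{jk}^2=\tr(S^2)=\deff(\wh\theta;\lambda).
\end{equation}
The equalities here are also noted in \cite[Appendix~E.5]{KKRA}.

A probability density $\nu$ is \emph{$\alpha$-strongly log concave} if it vanishes outside an open interval $I$ and equals $e^{-V}$ on $I$, where $V$ is twice differentiable and $V''\ge\alpha>0$. The interval may be bounded or unbounded. If $\xi_i$ has such a density, so does its translate $Y_i$. The law $\mu$ of $Y$ then has a positive continuous density on an open box $\Omega$, and weak derivatives are taken on $\Omega$. The following is the hypothesis that \cite{KKRA} places on the learning rule.

\paragraph{\textit{Selection assumption.}}
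{\itshape The fit is $\wh\theta=A_\lambda(Y)$ for a measurable map $A_\lambda$. For $\mu$-almost every $y$, the functions $f(x_j;\cdot)$ are $C^2$ near $A_\lambda(y)$, and \eqref{eq:objective} with responses $y$ has zero gradient and positive definite Hessian at that point. Each prediction $h_j(y)=f(x_j;A_\lambda(y))$ lies in $L^2(\mu)$ together with its weak first derivatives, and $\partial_{y_k}h_j=S_{jk}$ almost everywhere.}

\medskip
Let $s_i(t)$ be the value of $S_{ii}$ when the $i$th response is $t$ and the others are $(Y_k)_{k\ne i}$, with the value $0$ on the exceptional null set. Then $s_i\ge0$, and the fundamental theorem of calculus reads
\begin{equation}\label{eq:ftc}
\delta_i=h_i(Y^{(i)})-h_i(Y)=\int_{Y_i}^{Y_i'}s_i(t)\,dt\qquad\text{almost surely.}
\end{equation}
Weak differentiability suffices for this, by the usual argument. The functions $h_i$ and $\partial_{y_i}h_i$ are locally integrable on $\Omega$, the identity holds for their mollifications, and both sides converge in $L^1_{\rm loc}$ as functions of $(y,y_i')$. Integrals are oriented throughout, so that $(b-a)\int_a^b\varphi\ge0$ for $\varphi\ge0$, whichever of $a$ and $b$ is larger.

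\subsection{Prediction stability}
\label{sec:stability}

\begin{theorem}[Prediction stability]\label{thm:main}
Let $\xi_1,\dots,\xi_n$ be independent with $\alpha$-strongly log concave densities, and let the selection assumption hold. Then
\[
\frac1n\sum_{i=1}^n\E\Bigl[\bigl(f(x_i;\wh\theta)-f(x_i;\wh\theta^{(i)})\bigr)^2\Bigr]
\le\frac2{\alpha n}\sum_{i=1}^n\E[S_{ii}^2]
\le\frac{2\E[\deff(\wh\theta;\lambda)]}{\alpha n}.
\]
\end{theorem}

The noise enters through one fact about the segment between two independent draws.

\begin{lemma}[Segment inequality]\label{lem:segment}
Let $Z,Z'$ be independent with the same $\alpha$-strongly log concave density $\nu$. For every measurable $\varphi\ge0$,
\[
\E\Bigl[(Z'-Z)\int_Z^{Z'}\varphi(t)\,dt\Bigr]\le\frac2\alpha\E[\varphi(Z)].
\]
\end{lemma}

\begin{proof}
For $a<b$ in $I$, the mean value theorem and $\nu'=-V'\nu$ give
\begin{equation}\label{eq:pointwise}
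\alpha(b-a)\,\nu(a)\nu(b)\le\bigl(V'(b)-V'(a)\bigr)\nu(a)\nu(b)=\nu'(a)\nu(b)-\nu(a)\nu'(b).
\end{equation}
Take $u<t<v$ in $I$. The integral of the right side over $(a,b)\in(u,t)\times(t,v)$ is
\[
\bigl(\nu(t)-\nu(u)\bigr)\int_t^v\nu+\bigl(\nu(t)-\nu(v)\bigr)\int_u^t\nu\;\le\;\nu(t)\int_u^v\nu\;\le\;\nu(t).
\]
As $(u,v)$ increases to $I$, monotone convergence yields $\alpha\E[(Z'-Z)\mathbf 1\{Z<t<Z'\}]\le\nu(t)$. Multiply by $\varphi(t)$ and integrate over $t$. By Tonelli's theorem, the event $Z<Z'$ contributes at most $\E[\varphi(Z)]/\alpha$ to the expectation in the lemma. By symmetry, so does the event $Z'<Z$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Given $(Y_k)_{k\ne i}$, the function $s_i$ is fixed and $Y_i,Y_i'$ are independent with a common $\alpha$-strongly log concave density. Apply Cauchy--Schwarz to \eqref{eq:ftc}, and then Lemma~\ref{lem:segment} conditionally with $\varphi=s_i^2$:
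\[
\E[\delta_i^2]\le\E\Bigl[(Y_i'-Y_i)\int_{Y_i}^{Y_i'}s_i(t)^2\,dt\Bigr]\le\frac2\alpha\E[s_i(Y_i)^2]=\frac2\alpha\E[S_{ii}^2].
\]
Average over $i$ and use \eqref{eq:trace}.
\end{proof}

\begin{remark}[Sharpness]\label{rem:sharp}
Let the noise be $\mathcal N(0,\sigma^2)$, so that $\alpha=\sigma^{-2}$. If $p=n$ and $f(x_i;\theta)=\theta_i$, then $\wh\theta=Y/(1+n\lambda)$ and $S=I_n/(1+n\lambda)$. All three expressions in Theorem~\ref{thm:main} equal $2\sigma^2/(1+n\lambda)^2$. Hence the constant $2$ is optimal for every $n$, $\lambda$ and $\alpha$.

If instead $p=1$, $f(x;\theta)=\theta$ and $\lambda=0$, then $\wh\theta$ is the sample mean and every entry of $S$ is $1/n$. The leverage bound gives the exact value $2\sigma^2/n^2$, while $\deff=1$ and \eqref{eq:source} gives $4\sigma^2/n$.
\end{remark}

\subsection{From segments to generalization}

As in \cite{KKRA}, the risk is $L(\theta)=\frac1{2n}\sum_i\E[(f(x_i;\theta)-Y_i')^2]$ and the gap is $\gen(\theta)=L(\theta)-\wh L(\theta)$.

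\begin{corollary}[Square loss generalization]\label{cor:gen}
In the setting of Theorem~\ref{thm:main}, let $D_n=\E[\deff(\wh\theta;\lambda)]$ and $R_n=\E[\wh L(\wh\theta)]$. Then
\[
\E[\gen(\wh\theta)]\le\sqrt{\frac{4R_nD_n}{\alpha n}}+\frac{D_n}{\alpha n}
\qquad\text{and}\qquad
\E[\gen(\wh\theta)]\le\frac{\E[\tr S]}{\alpha n}.
\]
\end{corollary}

\begin{proof}
Lemma~\ref{lem:segment} with $\varphi=1$ shows that the responses are square integrable. The expected gap is the average over $i$ of
\[
c_i:=\tfrac12\E\bigl[(h_i(Y)-Y_i')^2-(h_i(Y)-Y_i)^2\bigr]=\E\bigl[(Y_i-Y_i')\,h_i(Y)\bigr].
\]
Exchanging $Y_i$ and $Y_i'$ in the first square gives $c_i=\E[(h_i(Y)-Y_i)\delta_i+\delta_i^2/2]$. Cauchy--Schwarz and Theorem~\ref{thm:main} then give the first bound. Making the same exchange in $\E[(Y_i-Y_i')h_i(Y)]$ and averaging the two forms gives $c_i=\frac12\E[(Y_i'-Y_i)\delta_i]$. By \eqref{eq:ftc} and Lemma~\ref{lem:segment} with $\varphi=s_i$, this is at most $\E[S_{ii}]/\alpha$.
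\end{proof}

The first bound and its deduction from stability follow \cite[Corollary~4]{KKRA}, where the constants are $8$ and $2$ in place of $4$ and $1$. The second is the strongly log concave form of the degrees of freedom formula of Stein and Efron \cite{Stein,Efron}, which is an equality for Gaussian noise.

\section{How Feature Covers Control Leverage}

Kharel et al.\ go on to bound $\deff$ by covering the trained features \cite[Proposition~6]{KKRA}. Their projection idea applies equally to $\tr S$, so it combines with the second bound of Corollary~\ref{cor:gen}. Nothing in this section is needed for Theorem~\ref{thm:main}.

Let $\lambda>0$, and let $\mathcal C_J(\varepsilon)$ be the least number of closed Euclidean balls of radius $\varepsilon$ that cover $\{g_1,\dots,g_n\}$. Let $\gpred>0$ be the largest number such that
\[
\gpred\,z^\top\wh H_\lambda^{-1}z\le z^\top(\wh G+\lambda I_p)^{-1}z\qquad\text{for all }z\in\operatorname{span}\{g_1,\dots,g_n\},
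\]
with $\gpred=1$ if $\wh G=0$. By block inversion, this is the curvature factor that \cite{KKRA} defines through a Schur complement.

\begin{proposition}[Cover bound for the gap]\label{prop:cover}
In the setting of Theorem~\ref{thm:main}, with $\lambda>0$,
\[
\E[\gen(\wh\theta)]\le\frac1{\alpha n}\E\Bigl[\gpred^{-1}\inf_{\varepsilon>0}\Bigl(\mathcal C_J(\varepsilon)+\frac{\varepsilon^2}\lambda\Bigr)\Bigr].
\]
\end{proposition}

\begin{proof}
The matrix $T=(\wh G+\lambda I_p)^{-1}\wh G$ satisfies $T\preceq I_p$ and $T\preceq\wh G/\lambda$. Taking $z=g_i$ above and averaging gives $\gpred\tr S\le\tr T$. Let $P$ be the orthogonal projection onto the span of the centers of a smallest $\varepsilon$-cover, and let $Q=I_p-P$. Then $\|Qg_i\|_2\le\varepsilon$ for every $i$, so
\[
\tr T=\tr(PTP)+\tr(QTQ)\le\tr P+\frac1{n\lambda}\sum_i\|Qg_i\|_2^2\le\mathcal C_J(\varepsilon)+\frac{\varepsilon^2}\lambda .
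\]
Take the infimum over $\varepsilon$ and apply Corollary~\ref{cor:gen}.
\end{proof}

If $\alpha$ is fixed and the expectation on the right stays bounded, the gap is $O(1/n)$ whatever the training loss. The corresponding bound in \cite{KKRA} has $\gpred^{-2}$ in place of $\gpred^{-1}$, and is of order $n^{-1/2}$ when its complexity term and the training loss are of constant order.

\section{Discussion}

Replacing one response moves the data along a segment, and the prediction at that sample changes by the integral of its leverage. Estimating this integral proves the stability theorem of \cite{KKRA} with the best constant. The off-diagonal entries of $S$ appear only in \eqref{eq:trace}, where they are added in order to state the result in terms of $\deff$.

The argument has limits. The original proof also bounds the full variance of each prediction. The theorem does not assert this, and our proof does not give it without tensorization. We keep the fixed design and the selection assumption as well. Some regularity of the rule is unavoidable, since \eqref{eq:ftc} fails when the predictions jump between branches, and the stability bound can then fail too \cite[Appendix~A.1]{KKRA}.

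\section*{AI Use Statement}
This paper, including its proofs, was written by an AI system.

\begin{thebibliography}{99}
\small

\bibitem{BE} O.~Bousquet and A.~Elisseeff. Stability and generalization. \emph{Journal of Machine Learning Research}, 2:499--526, 2002.

\bibitem{BL} H.~J. Brascamp and E.~H. Lieb. On extensions of the Brunn--Minkowski and Pr\'ekopa--Leindler theorems, including inequalities for log concave functions, and with an application to the diffusion equation. \emph{Journal of Functional Analysis}, 22:366--389, 1976.

\bibitem{Cac} T.~Cacoullos. On upper and lower bounds for the variance of a function of a random variable. \emph{Annals of Probability}, 10:799--809, 1982.

\bibitem{CP} Z.~Charles and D.~Papailiopoulos. Stability and generalization of learning algorithms that converge to global optima. In \emph{International Conference on Machine Learning}, 2018.

\bibitem{Chen} L.~H.~Y. Chen. An inequality for the multivariate normal distribution. \emph{Journal of Multivariate Analysis}, 12:306--315, 1982.

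\bibitem{Efron} B.~Efron. The estimation of prediction error: covariance penalties and cross-validation. \emph{Journal of the American Statistical Association}, 99:619--632, 2004.

\bibitem{ES} B.~Efron and C.~Stein. The jackknife estimate of variance. \emph{Annals of Statistics}, 9:586--596, 1981.

\bibitem{ERS} M.~Ernst, G.~Reinert, and Y.~Swan. First order covariance inequalities via Stein's method. arXiv:1906.08372, 2019.

\bibitem{HRS} M.~Hardt, B.~Recht, and Y.~Singer. Train faster, generalize better: stability of stochastic gradient descent. In \emph{International Conference on Machine Learning}, 2016.

\bibitem{KKRA} A.~Kharel, I.~Kuzborskij, P.~Rebeschini, and Y.~Abbasi-Yadkori. Generalization in nonlinear least squares via learned feature geometry. arXiv:2606.08799, 2026.

\bibitem{Kla} C.~A.~J. Klaassen. On an inequality of Chernoff. \emph{Annals of Probability}, 13:966--974, 1985.

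\bibitem{KA} I.~Kuzborskij and Y.~Abbasi-Yadkori. Pointwise confidence estimation in the non-linear $\ell^2$-regularized least squares. arXiv:2506.07088, 2025.

\bibitem{LIPG} M.~Lamboni, B.~Iooss, A.-L. Popelin, and F.~Gamboa. Derivative-based global sensitivity measures: general links with Sobol' indices and numerical tests. arXiv:1202.0943, 2012.

\bibitem{MO} G.~Menz and F.~Otto. Uniform logarithmic Sobolev inequalities for conservative spin systems with super-quadratic single-site potential. \emph{Annals of Probability}, 41:2182--2224, 2013.

\bibitem{RBI} O.~Roustant, F.~Barthe, and B.~Iooss. Poincar\'e inequalities on intervals -- application to sensitivity analysis. arXiv:1612.03689, 2016.

\bibitem{Sau} A.~Saumard. Weighted Poincar\'e inequalities, concentration inequalities and tail bounds related to Stein kernels in dimension one. arXiv:1804.03926, 2018.

\bibitem{SK} I.~M. Sobol' and S.~Kucherenko. Derivative based global sensitivity measures and their link with global sensitivity indices. \emph{Mathematics and Computers in Simulation}, 79:3009--3017, 2009.

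\bibitem{SC} R.~T. St.~Laurent and R.~D. Cook. Leverage and superleverage in nonlinear regression. \emph{Journal of the American Statistical Association}, 87:985--990, 1992.

\bibitem{Stein} C.~Stein. Estimation of the mean of a multivariate normal distribution. \emph{Annals of Statistics}, 9:1135--1151, 1981.

\end{thebibliography}

\appendix
\section{Extension to Noise Without Uniform Curvature}

In \cite[Appendix~B.4]{KKRA} the stability theorem is deduced from a weighted bound, in which the potential $V_i$ of $Y_i$ need only satisfy $V_i''>0$. Our proof gives that bound too, again with $2$ in place of $4$.

\begin{proposition}[Weighted stability]
Let the $Y_i$ be independent with densities $e^{-V_i}$ on open intervals, where $V_i''>0$, and let the selection assumption hold. Put $w_i=1/V_i''(Y_i)$ and $\wh G_w=\frac1n\sum_iw_ig_ig_i^\top$. Then
\[
\frac1n\sum_i\E[\delta_i^2]\le\frac2n\sum_i\E[w_iS_{ii}^2]\le\frac2n\E\bigl[\tr\bigl(\wh H_\lambda^{-1}\wh G_w\wh H_\lambda^{-1}\wh G\bigr)\bigr].
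\]
\end{proposition}

\begin{proof}
The middle term of \eqref{eq:pointwise} is nonnegative whenever $V'$ is increasing. Starting from that term, the proof of Lemma~\ref{lem:segment} gives
\[
\E\Bigl[\bigl(V'(Z')-V'(Z)\bigr)\int_Z^{Z'}\varphi\Bigr]\le2\E[\varphi(Z)],\qquad\varphi\ge0 .
\]
For $a<b$, monotonicity of $V_i'$ gives $\int_a^bV_i''\le V_i'(b)-V_i'(a)$. Hence, by Cauchy--Schwarz,
\[
\Bigl(\int_a^bs_i\Bigr)^2\le\bigl(V_i'(b)-V_i'(a)\bigr)\int_a^b\frac{s_i^2}{V_i''},
\]
and both sides are symmetric in $a$ and $b$. Using \eqref{eq:ftc} and taking $\varphi=s_i^2/V_i''$ conditionally on the other responses, we get $\E[\delta_i^2]\le2\E[w_iS_{ii}^2]$. Finally,
$\sum_iw_iS_{ii}^2\le\sum_{j,k}w_kS_{jk}^2=\tr(\wh H_\lambda^{-1}\wh G_w\wh H_\lambda^{-1}\wh G)$.
\end{proof}

\end{document}
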